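# Delayed Choices Seen Only Through Sales: A $T^{3/5}$ Regret Plateau under Drifting Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller can learn Multinomial Logit (MNL) preferences from delayed choices at a $\sqrt T$ regret rate when customers who buy nothing are tracked. We determine how much of this guarantee survives when the seller has only a sales log. The log gives the product and time of each sale completed within $\mu$ rounds of the visit. It omits no-purchases and does not link sales to visits. Preferences are fixed and delays are independent of choices, but the probability that a sale is recorded may drift in $[\psi,1]$. For fixed $\psi\in(0,1)$, a fixed bound $V\ge2$ on the total attraction of an assortment, $N$ products and capacity $2\le K\le N/4$, we show that the minimax regret is

$$\tilde\Theta\Big(\min\big\{T,\ \sqrt{NT}+\mu+\min\{\sqrt{\mu T},\,T^{3/5}\}\big\}\Big).$$

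The lower bound for the last term needs only two products. That term disappears if the recording probability is constant, if sales are linked to visits, or if no-purchases are tracked. The matching algorithm is not computationally efficient.

## 1 Introduction

Customers often take days to choose among the products they were shown. Bekci [2024] introduced a bandit model of this situation, in which MNL choices reach the seller late and are discarded if their delay exceeds a threshold $\mu$. In the regret bound of that paper, $\mu$ enters only additively. The model assumes that the seller can tell when a customer has decided not to buy. Its conclusion asks what happens when such customers cannot be distinguished from late buyers.

The natural data in that case is a sales log, which says what was sold and when. Low sales then have two explanations: the products may be unattractive, or few purchases may be reaching the log. The distinction matters. A cheap product is worth adding only if it mostly attracts customers who would otherwise buy nothing, and those are the customers the seller does not see.

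If the recorded fraction is constant, the seller can compare sales across periods. If sales are linked to visits, the seller can run a randomized trial. We show that when neither is true, delay changes the exponent of the regret.

**Contributions.** Our main result is a lower bound of order $\min\{\sqrt{\mu T},T^{3/5}\}$, valid for every capacity $K\ge2$ and every fixed range $[\psi,1]$ of recording probabilities with $\psi<1$. We also give an algorithm that matches the full lower bound up to logarithmic factors when $K\le N/4$. Constants depend on $\psi$ and on a bound $V$ on the total attraction of an assortment, but not otherwise on $K$. For fixed $N\ge K\ge2$ there are three regimes.

| Threshold | Minimax regret, up to logarithms |
|---|---|
| $1\le\mu\le T^{1/5}$ | $\sqrt{\mu T}$ |
| $T^{1/5}\le\mu\le T^{3/5}$ | $T^{3/5}$ |
| $T^{3/5}\le\mu\le T$ | $\mu$ |

For $\mu\ge T^{2/5}$, the $T^{3/5}$ lower bound persists when recorded sales have a known, fixed, uniform delay law. On the other hand, the regret is $\tilde O(\sqrt{NT}+\mu)$ when the recording probability is constant, even if it is unknown. For fixed $\psi$ and $V$, untracked no-purchases therefore do not change the rate under i.i.d. delays, while any fixed amount of drift can cost a power of $T$.

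**Organization.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 describes the algorithm, and Section 5 states the matching bounds. Section 6 examines which additional information helps, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Related Work

Without delays, the MNL bandit has regret $\tilde O(\sqrt{NT})$ [Agrawal et al., 2019], which is optimal for $K\le N/4$ [Chen and Wang, 2018]. The closest work is Bekci [2024], which states a bound of $\tilde O(\sqrt{NT}+K\sqrt T+K\mu)$ for i.i.d. delays and tracked no-purchases. We do not use its theorems. Cai et al. [2026] obtain $\sqrt T$ regret when the arrival rate is a parametric function of the seller's decision.

In stochastic bandits, i.i.d. delays cost an additive term [Joulani et al., 2013]. This remains true for anonymous rewards when a bound on the mean delay is known [Pike-Burke et al., 2018]. Vernade et al. [2017] study censored conversions with a known delay law.

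Larger costs are known against adversaries. Cesa-Bianchi et al. [2022] prove a multiplicative square-root cost of delay for adversarial anonymous losses, and our use of blocks with a shared disturbance is in the spirit of their lower bound. Wan et al. [2022] obtain $T^{2/3}$ when delays react to the learner. In our model, preferences are fixed and delays depend on neither the assortment nor the choice. Sales also carry product labels, which is what stops the growth at $T^{3/5}$.

Vulcano et al. [2012] and Abdallah and Vulcano [2021] estimate MNL models from periodic sales data. With one assortment per period and a free arrival rate in each period, the market share is not identified. Our hard instances build on this ambiguity, but our seller may mix assortments within a period, which partly resolves it.

Finite partial monitoring games have regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ [Bartók et al., 2014]. Lattimore [2022] constructs infinite games with other exponents. Here such an exponent arises in a two-product logit model.

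We use several standard tools: optimal design [Kiefer and Wolfowitz, 1960], inversion of market shares [Berry, 1994], barycentric spanners [Awerbuch and Kleinberg, 2008], switchback experiments [Bojinov et al., 2023], and the smooth priors behind the van Trees inequality [Gill and Levit, 1995].

## 3 Problem Setup

There are $N$ products with known revenues $r_i\in[0,1]$. The feasible assortments are $\mathcal S=\{S\subseteq[N]:|S|\le K\}$. Write $v(S)=\sum_{i\in S}v_i$. The unknown attraction vector lies in

$$\mathcal V=\{v\in[0,1]^N:\ v(S)\le V\text{ for all }S\in\mathcal S\},$$

where $V\ge2$. Taking $V\ge K$ gives the usual class $v_i\le1$. The purchase probabilities and the expected revenue are

$$p_i(S;v)=\frac{v_i\,\mathbb I(i\in S)}{1+v(S)},\qquad R(S;v)=\sum_i r_i\,p_i(S;v).$$

Neither no-purchase option of Bekci [2024] is observed here, so we merge the two into one option of weight one.

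Round $t=1,\dots,T$ proceeds as follows.

1. The seller offers $S_t\in\mathcal S$.
2. The customer makes an MNL choice $a_t\in S_t\cup\{0\}$.
3. A delay $d_t\in\{0,1,\dots\}$ is drawn from a law $f_t$, independently of everything else. A purchase is *recorded* if $d_t\le\mu$, where $\mu\ge1$ is an integer.
4. For each product $i\in[N]$, the seller sees only the count
$$o_{i,t}=\#\{t'\le t:\ a_{t'}=i,\ d_{t'}\le\mu,\ t'+d_{t'}=t\}.$$

The laws $f_1,\dots,f_T$ are unknown and fixed in advance. We assume that $\psi_t:=\mathbb P(d_t\le\mu)\ge\psi$ for a constant $\psi\in(0,1)$. A censored customer looks the same as an absent one, so $\psi_t$ can also represent unobserved traffic.

The seller knows $N,K,T,r,\mu,\psi$ and $V$. With $S^*\in\arg\max_{S\in\mathcal S}R(S;v)$, the regret of a policy $\pi$ is

$$\mathrm{Reg}(T,\pi)=\mathbb E\sum_{t=1}^T\big(R(S^*;v)-R(S_t;v)\big).$$

Bekci [2024] evaluates revenue at attractions multiplied by the recording probability. We use the true attractions. Since the expected recorded revenue is $\psi_tR(S_t;v)$, counting only recorded sales would change our regret by a factor of at most $1/\psi$.

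Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\psi$ and $V$. We set $\ell=\lceil\log(50NT^2)\rceil$.

## 4 Survey-and-Duel Elimination (SADE) Algorithm

SADE maintains a family $\mathcal A$ of active assortments. In each epoch, a *survey* confines their revenues to a space of logarithmic dimension. A few *duels* between pairs of assortments then remove the remaining uncertainty.

**Batches.** For a distribution $\nu$ on $\mathcal S$, let $p(\nu;v)=\sum_S\nu(S)p(S;v)$. The experiment $\mathrm{Batch}(\nu,\delta)$ offers independent draws from $\nu$ for $n=\lceil\ell/\delta^2\rceil$ rounds. It then offers the empty assortment for $\mu$ rounds, so that no recorded sale remains pending. Let $\hat y_i$ be the number of logged sales of $i$, divided by $n$.

Each batch comes with a list of *test vectors* $h\in[0,1]^N$. A vector $u\in\mathcal V$ *fits* the batch, with factor $\lambda\in[\psi,1]$, if

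$$\Big|\sqrt{\langle h,\hat y\rangle}-\sqrt{\lambda\langle h,p(\nu;u)\rangle}\Big|\le\delta\quad\text{for every test vector }h.$$

**Lemma 4.1** *The true vector $v$ fits a batch with $k$ test vectors with probability at least $1-2ke^{-\ell}$. If $v$ and $u$ both fit, there is $\kappa\in[\psi,1/\psi]$ such that, for every test vector $h$,*

$$|\kappa m'-m|\le C(\delta\sqrt m+\delta^2),\quad\text{where } m=\langle h,p(\nu;v)\rangle,\ m'=\langle h,p(\nu;u)\rangle.\tag{1}$$

**The survey.** Let $U$ be the union of the sets in $\mathcal A$, and write $\nu_i=\sum_{S\ni i}\nu(S)$. Choose a distribution $\nu$ on $\mathcal A$ that maximizes $\sum_{i\in U}\log\nu_i$. A survey of accuracy $\epsilon\le1/2$ is $\mathrm{Batch}(\nu,\epsilon/\sqrt N)$, with the unit vectors as tests.

**Lemma 4.2** *From the outcome of the survey one can construct a subspace $W\subseteq\mathbb R^{\mathcal A}$ of dimension $1\le D\le C\log(1/\epsilon)$ with the following property. For every $u$ that fits, the function $R(\cdot\,;u)$ is within $C\epsilon$ of $W$ in the supremum norm on $\mathcal A$.*

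The reason is that the survey leaves only one number undetermined, the recorded fraction, and the revenues depend on it analytically.

**Duels.** A duel of accuracy $\epsilon\le1/2$ between $S$ and $S'$ outputs two numbers $(z,z')$. We use two kinds.

The *switchback duel* runs $M=\lceil\ell/\epsilon^2\rceil$ blocks of $\mu$ rounds, followed by one block of empty assortments. Block $k$ offers $S$ or $S'$ according to whether an independent uniform sign $\xi_k$ is $+1$ or $-1$. If $Y_k$ is the revenue logged during block $k$, the outputs are

$$z,\ z'=\frac1{M\mu}\Big(\sum_{k=1}^{M+1}Y_k\ \pm\ \sum_{k=1}^M\xi_k(Y_k+Y_{k+1})\Big).$$

The *share duel* sets $A=S\setminus S'$, $B=S'\setminus S$ and $I=S\cap S'$. It runs four batches:

1. $S$ alone, with $\delta=\epsilon^{5/4}$;
2. $S'$ alone, with $\delta=\epsilon^{5/4}$;
3. $S$ or $S'$ with probability $1/2$ each, with $\delta=\epsilon^{5/4}$;
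4. $A$, $B$ or $I$ with probability $1/3$ each, with $\delta=\epsilon^{3/4}$.

The tests are the indicators $1_A,1_B,1_I$ and their coordinatewise products with $r$. The duel picks any $u$ that fits all four batches and outputs $R(S;u)$ and $R(S';u)$. Only the short fourth batch offers nonempty assortments other than $S$ and $S'$.

**Lemma 4.3** *There is a constant $C_0$ such that, for either duel and with probability at least $1-48e^{-\ell}$, some $\kappa\in[\psi,1/\psi]$ satisfies*

$$|z-\kappa R(S;v)|\le C_0\epsilon\quad\text{and}\quad|z'-\kappa R(S';v)|\le C_0\epsilon.\tag{2}$$

**Algorithm 1** Survey-and-Duel Elimination (SADE)

Start with $\mathcal A=\mathcal S$. For epochs $\tau=1,2,\dots$, until round $T$, set $\epsilon=2^{-\tau}$ and do the following.

1. Run a survey of accuracy $\epsilon$. Let $w_1,\dots,w_D$ be a basis of $W$.
2. Choose $S^1,\dots,S^D\in\mathcal A$ to maximize $|\det(w_k(S^j))_{j,k}|$.
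3. For every $(j,k)\in[D]^2$, run a duel of accuracy $\epsilon$ between $S^j$ and $S^k$. Use the switchback duel if $\mu\le\epsilon^{-1/2}$ and the share duel otherwise.
4. Find $q\in[0,1]^D$ such that every duel satisfies (2), for some $\kappa\in[\psi,1/\psi]$ of its own, when each $R(S^j;v)$ is replaced by $q_j$.
5. Let $\hat R\in W$ satisfy $\hat R(S^j)=q_j$ for all $j$. Keep the sets $S\in\mathcal A$ with $\hat R(S)\ge\max_{\mathcal A}\hat R-2C_1D\epsilon$.

The constant $C_1$ is fixed in Appendix C. If a required $u$ or $q$ does not exist, the algorithm chooses one arbitrarily.

**Computational complexity.** SADE enumerates assortments and solves nonconvex feasibility problems. Its purpose is to show that the lower bound is tight, and we make no claim of efficiency.

## 5 Regret Analysis

**Theorem 5.1** *Fix $\psi\in(0,1)$ and $V\ge2$. On every instance of the model in Section 3,*

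$$\mathrm{Reg}(T,\pi^{\rm SADE})\le C\ell^5\Big(\sqrt{NT}+\mu+\min\{\sqrt{\mu T},T^{3/5}\}\Big).$$

*Sketch of the proof.* At accuracy $\epsilon$, active assortments lose $\tilde O(\epsilon)$ per round. The survey therefore costs $\tilde O(N/\epsilon+\mu)$. A share duel lasts at least $\epsilon^{-5/2}$ rounds and costs $\tilde O(\epsilon^{-3/2}+\mu)$. A switchback duel lasts at least $\mu\epsilon^{-2}$ rounds and costs $\tilde O(\mu/\epsilon)$. There are only polylogarithmically many duels, so their cost is not multiplied by $N$. Appendix C gives the full proof. $\square$

Our main result shows that each term is necessary.

**Theorem 5.2** *Fix $\psi\in(0,1)$ and $V\ge2$, and let $N\ge K\ge2$. For every policy $\pi$ there is an instance, with only two products of nonzero attraction, on which*

$$\mathrm{Reg}(T,\pi)\ge c\Big(\min\{\sqrt{\mu T},T^{3/5}\}+\min\{\mu,T\}\Big).$$

*If also $K\le N/4$, then for every policy there is an instance on which*

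$$\mathrm{Reg}(T,\pi)\ge c\min\Big\{T,\ \sqrt{NT}+\mu+\min\{\sqrt{\mu T},T^{3/5}\}\Big\}.$$

*Sketch of the proof.* Product 1 has unknown market share $s$ when offered alone. Product 2 is cheaper and has attraction of order $b$. Adding it is profitable exactly when $s<1/3$. If $s=1/3\pm\epsilon$, the wrong decision costs about $b\epsilon$ per round.

Sales are reported in blocks of about $1/b$ rounds, each with its own recorded fraction. However the seller mixes $\{1\}$ and $\{1,2\}$, a small change in that fraction cancels the first-order effect of $s$. Only $O(b^3)$ Fisher information per round remains. Offering $\{2\}$ alone gives $O(b)$ information, but at constant regret.

For $b$ and $\epsilon$ of order $T^{-1/5}$, the first source is insufficient. Using the second source costs $1/(b\epsilon^2)\approx T^{3/5}$, and so does staying ignorant, since $Tb\epsilon\approx T^{3/5}$. Appendix D gives the full proof. $\square$

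**Remark 5.3** Take $N=K=2$ and $\mu=\lfloor T^{1/5}\rfloor$. Theorem 5.2 rules out a guarantee of the form $\tilde O(\sqrt{NT}+K\sqrt T+K\mu)$ for sales logs. This is so even if every purchase is recorded with probability at least $0.99$.

## 6 Which Additional Information Helps?

The $T^{3/5}$ instances above report sales at the end of each block, as a daily report would. The barrier does not depend on this synchronization.

**Theorem 6.1** *Fix $\psi\in(0,1)$ and $V\ge2$, and let $N\ge K\ge2$. Suppose the seller knows that, given $d_t\le\mu$, every delay is uniform on $\{\lceil\mu/2\rceil,\dots,\mu\}$, so that only $\psi_t$ varies. Every policy still has regret at least $c\min\{\mu^{1/4}\sqrt T,\,T^{3/5}\}$ on some instance.*

The barrier does require drift, anonymity and untracked no-purchases together.

**Theorem 6.2** *Fix $\psi\in(0,1)$ and $V\ge2$. Suppose the seller knows that one of the following holds.*

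*(a) The probability $\psi_t$ does not depend on $t$. Its value may be unknown.*

*(b) Each logged sale carries the round of the corresponding visit.*

*(c) No-purchases are tracked as in Bekci [2024]: each is reported as an immediate rejection with a fixed probability, and is otherwise logged like a sale of zero revenue.*

*Then SADE with a modified duel has regret at most $C\ell^5(\sqrt{NT}+\mu)$.*

Case (a) includes i.i.d. delays with an unknown law. For $2\le K\le N/4$, its bound, capped at $T$, is optimal up to logarithms, because our $\sqrt{NT}$ and $\mu$ lower bounds use constant delays.

## 7 Conclusion

For fixed $\psi$ and $V$ and for $2\le K\le N/4$, we have determined the minimax regret of learning delayed MNL choices from a sales log, up to logarithmic factors. Delay is an additive cost when censoring is stationary. Under drift, it multiplies the regret until the rate reaches $T^{3/5}$, where the composition of sales becomes more useful than their volume.

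Three questions remain open: the optimal dependence on $\psi$ and $V$, the exact rate under a fixed delay shape as in Theorem 6.1, and the existence of an efficient algorithm.

## A Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** Let $X$ be a sum of independent $[0,1]$ variables with mean $m>0$. The Chernoff bound for the tail of $X$ beyond $x$, on either side of $m$, is $\exp(-x\log(x/m)+x-m)$. Since $x\log(x/m)-x+m\ge(\sqrt x-\sqrt m)^2$, we have

$$\mathbb P\big(|\sqrt X-\sqrt m|>\sqrt\ell\big)\le2e^{-\ell}.$$

This also holds trivially when $m=0$.

Given the past, $n\langle h,\hat y\rangle$ is such a sum. Its mean is $n\lambda\langle h,p(\nu;v)\rangle$, where $\lambda\in[\psi,1]$ is the average of $\psi_t$ over the $n$ rounds. A union bound proves the first claim.

If $v$ and $u$ fit with factors $\lambda$ and $\lambda'$, put $\kappa=\lambda'/\lambda$. In the notation of (1), $|\sqrt{\kappa m'}-\sqrt m|\le2\delta/\sqrt\psi$, which gives (1). $\square$

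**Proof of Lemma 4.2.** The case $U=\emptyset$ is trivial. Only coordinates in $U$ matter. For these, define

$$\|u\|=\max_{S\in\mathcal A}\sum_{i\in S}|u_i|,\qquad \frac1{G_i(u)}=\mathbb E_{S\sim\nu}\Big[\frac1{1+u(S)}\,\Big|\,i\in S\Big],\qquad x_i(u)=\frac{p_i(\nu;u)}{\nu_i}=\frac{u_i}{G_i(u)}.$$

*Step 1: the survey determines $x(u)$ up to scale.* The derivative of $\sum_i\log\nu_i$ toward the point mass at any $S\in\mathcal A$ is nonpositive. Hence $\sum_{i\in S}1/\nu_i\le N$.

If $u,u'$ fit with factors $\lambda,\lambda'$, then

$$\big|\sqrt{\lambda x_i(u)}-\sqrt{\lambda'x_i(u')}\big|\le2\epsilon/\sqrt{N\nu_i}.$$

Since $x_i(u)\le u_i$, the Cauchy–Schwarz inequality gives

$$\|\lambda x(u)-\lambda'x(u')\|\le4\sqrt V\epsilon.\tag{3}$$

*Step 2: the map $x$ has a Lipschitz inverse.* Let $u,u'\ge0$ have norm at most $2V$. Put

$$\Delta=x(u)-x(u'),\qquad B=1+2V,\qquad k=\max_{S\in\mathcal A}\frac{1+u(S)}{1+u'(S)}.$$

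Then $G_i(u)\le kG_i(u')$ and $G_i(u)\le B$. Therefore

$$u_i=x_i(u)G_i(u)\le ku_i'+B|\Delta_i|.$$

Summing over a set $S$ that attains $k$ gives $k(1+u'(S))\le1+ku'(S)+B\|\Delta\|$. Thus $k\le1+B\|\Delta\|$, and so $u_i-u_i'\le B(u_i'\|\Delta\|+|\Delta_i|)$. Exchanging $u$ and $u'$ and summing over active sets yields

$$\|u-u'\|\le C\|x(u)-x(u')\|.\tag{4}$$

*Step 3: rescaling $x$ traces an analytic curve.* Fix $u^0\in\mathcal V$. For $\xi\in\mathbb C^U$ with $\|\xi\|_\infty\le1/2$, let $u_i=u_i^0(1+\xi_i)$. Then $x_i(u)=x_i(u^0)\Phi_i(\xi)$, where

$$\Phi_i(\xi)=(1+\xi_i)\sum_{S\ni i}\frac{\omega_{iS}}{1+\langle p(S;u^0),\xi\rangle}.$$

For each $i$, the weights $\omega_{iS}$ are proportional to $\nu(S)/(1+u^0(S))$ and sum to one.

We have $\Phi(0)=\mathbf 1$ and $\Phi'(0)=\mathrm{Id}-P$, where $P_{ij}=\sum_{S\ni i}\omega_{iS}\,p_j(S;u^0)$. The matrix $P$ is nonnegative with row sums at most $V/(1+V)$. In the operator norm induced by $\|\cdot\|_\infty$, the inverse $(\mathrm{Id}-P)^{-1}$ therefore has norm at most $1+V$. Since $|\langle p(S;u^0),\xi\rangle|\le\|\xi\|_\infty$, direct differentiation shows that $\Phi'(\xi)-\Phi'(0)$ has norm at most $C\|\xi\|_\infty$.

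It follows that, for a constant $\rho_0\in(0,1/2]$ depending only on $V$, the map

$$\xi\mapsto\xi-(\mathrm{Id}-P)^{-1}\big(\Phi(\xi)-(1+\zeta)\mathbf 1\big)$$

is a $1/2$-contraction on $\{\|\xi\|_\infty\le\rho_0\}$. It maps this ball into itself for complex $\zeta$ with $|\zeta|<\rho:=\rho_0/(2+2V)$. Its iterates from $0$ are holomorphic in $\zeta$, are real for real $\zeta$, and converge uniformly. Their limit gives a holomorphic curve $u(\zeta)$ with

$$x(u(\zeta))=(1+\zeta)x(u^0),\qquad|u_i(\zeta)-u_i^0|\le u_i^0/2.$$

Each function $R(S;u(\zeta))$ is holomorphic and has modulus at most $3$. By Cauchy's estimates, its Taylor polynomial of degree $\lceil\log_2(1/\epsilon)\rceil$ has error at most $3\epsilon$ on $|\zeta|\le\rho/2$. Let $W(u^0)\subseteq\mathbb R^{\mathcal A}$ be the span of the coefficients of this polynomial, viewed as functions of $S$.

*Step 4: covering the factors.* Split $[\psi,1]$ into $O(1)$ intervals of length at most $\psi\rho/2$. For each interval that contains the factor of some fitting vector, select one such pair $(u^0,\lambda^0)$. Let $W$ be the sum of the spaces $W(u^0)$ and the constant functions. Then $1\le\dim W\le C\log(1/\epsilon)$.

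Suppose $u$ fits with factor $\lambda$. Take the selected pair of the same interval and set $\zeta=\lambda^0/\lambda-1$, so that $|\zeta|\le\rho/2$. By (3), $\|x(u)-x(u(\zeta))\|\le C\epsilon$. By (4), $\|u-u(\zeta)\|\le C\epsilon$.

Finally, for $i\in S$ and $u\ge0$,

$$\Big|\frac{\partial R(S;u)}{\partial u_i}\Big|=\frac{|r_i-R(S;u)|}{1+u(S)}\le1.$$

Hence $R(\cdot\,;u)$ is within $C\epsilon$ of $R(\cdot\,;u(\zeta))$, and therefore within $C\epsilon$ of $W$. $\square$

## B Proof of Lemma 4.3

**Switchback duel.** Let $Z_k$ be the recorded revenue from the customers of block $k$. All of it is logged in blocks $k$ and $k+1$. The difference $Y_k+Y_{k+1}-Z_k$ depends only on other blocks, so it is independent of $\xi_k$. Hence

$$\mathbb Ez=\frac1{M\mu}\sum_k\mathbb E[(1+\xi_k)Z_k]=\kappa R(S;v),\qquad\mathbb Ez'=\kappa R(S';v),$$

where $\kappa$ is the average of $\psi_t$ over the $M$ blocks.

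The blocks, each with its sign, choices and delays, are independent. Changing one block changes either output by at most $9/M$. By McDiarmid's inequality, both outputs are within $7\epsilon$ of their means with probability at least $1-4e^{-\ell}$.

**Share duel.** By Lemma 4.1, $v$ fits all four batches with probability at least $1-48e^{-\ell}$. Assume that it does. We may also assume that $\epsilon$ is below a small constant, since otherwise (2) holds with $\kappa=1$ and a large $C_0$.

Write $\delta_1=\epsilon^{5/4}$, $\delta_2=\epsilon^{3/4}$, and

$$\alpha=v(A),\quad\beta=v(B),\quad\gamma=v(I),\quad\sigma=\frac{1+\beta+\gamma}{2+\alpha+\beta+2\gamma}.$$

Primes on these and derived quantities denote their values under $u$. By symmetry, assume $\alpha\ge\beta$.

Let $\nu$ be the distribution of batch 3. A fraction $\sigma$ of the expected sales of each product in $I$ comes from $S$. Therefore

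$$R(S;v)=2\langle r1_A+\sigma\,r1_I,\ p(\nu;v)\rangle,\qquad R(S';v)=2\langle r1_B+(1-\sigma)\,r1_I,\ p(\nu;v)\rangle.$$

The same identities hold for $u$. Apply (1) to batch 3 and use $\langle r1_I,p(\nu;v)\rangle\le\gamma$. For $X\in\{S,S'\}$ we obtain

$$|\kappa R(X;u)-R(X;v)|\le C\delta_1+2\gamma|\sigma'-\sigma|.$$

Thus (2) holds with factor $1/\kappa$ once we prove

$$\gamma|\sigma'-\sigma|\le C\epsilon.\tag{5}$$

This is trivial if $\gamma<\epsilon$, so assume $\gamma\ge\epsilon$.

Call the mean of $1_A$ divided by the mean of $1_I$ the *ratio* of a batch. In batches 1, 3 and 4, the two means under $v$ are within constant factors of $\alpha$ and $\gamma$. By (1), the ratios under $u$ and $v$ then agree up to a factor $1+O(\delta/\sqrt\alpha+\delta/\sqrt\gamma)$, provided this error is small.

*Case 1: $\alpha\ge\sqrt\epsilon$.* Put $\rho=\delta_1/\sqrt\alpha+\delta_1/\sqrt\gamma\le2\epsilon^{3/4}$. The ratio is $\alpha/\gamma$ in batch 1 and $\sigma\alpha/\gamma$ in batch 3. Hence $|\sigma'-\sigma|\le C\rho$. Since $\gamma\rho\le V\epsilon+\sqrt V\delta_1$, we get (5).

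*Case 2: $\alpha<\sqrt\epsilon$ and $\alpha\gamma\le2\epsilon$.* We have $|\sigma-\frac12|\le(\alpha+\beta)/4$, and likewise for $u$. Applying (1) to batch 3 gives $\alpha'+\beta'\le C(\alpha+\delta_1^2)$. Thus $\gamma|\sigma'-\sigma|\le C(\alpha\gamma+\delta_1^2)\le C\epsilon$.

*Case 3: $\alpha<\sqrt\epsilon$ and $\alpha\gamma>2\epsilon$.* Here $\gamma>2\alpha$ and $\alpha>2\epsilon/V$. Put

$$\rho=\delta_2/\sqrt\alpha\le C\epsilon^{1/4},\qquad x=\alpha/\gamma\le\tfrac12,\qquad y=\beta/\gamma\le x.$$

In batches 1 and 2, each error in (1) is at most $C\delta_1\sqrt\gamma$, while the mean of $1_I$ is at least $c\gamma$. Hence

$$|x'-x|+|y'-y|\le C\delta_1/\sqrt\gamma.\tag{6}$$

The ratio in batch 1 also gives $x'=x(1+O(\rho))$. The ratio in batch 4 is $xF(x,\gamma)$, where $F(x,\gamma)=(1+\gamma)/(1+x\gamma)$. It follows that $F(x',\gamma')=F(x,\gamma)+O(\rho)$.

The function $F$ is Lipschitz in $x$. Moreover, $\partial_\gamma F=(1-x)/(1+x\gamma)^2\ge c$ for $x\le1/2$ and $\gamma\le V$. Therefore $|\gamma'-\gamma|\le C\rho$.

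Finally,

$$\sigma-\tfrac12=(y-x)\cdot\frac{\gamma}{4+2\gamma(2+x+y)},$$

and the second factor is bounded and Lipschitz. Using (6), we conclude that

$$\gamma|\sigma'-\sigma|\le C\gamma\big(|x'-x|+|y'-y|+x|\gamma'-\gamma|\big)\le C(\delta_1+\delta_2\sqrt\alpha)\le C\epsilon.\qquad\square$$

## C Proof of Theorem 5.1

There are at most $T$ surveys and duels. With probability at least $1-T(2N+48)e^{-\ell}\ge1-1/T$, the vector $v$ fits every completed survey and (2) holds in every completed duel. The complementary event contributes at most one to the regret, so we work on this event.

**Accuracy of an epoch.** The determinant maximized in step 2 is nonzero, so $\hat R$ is well defined. By Cramer's rule, every vector $(w_k(S))_k$ is a combination of the vectors $(w_k(S^j))_k$ with coefficients in $[-1,1]$. Hence

$$\|w\|_\infty\le D\max_j|w(S^j)|\quad\text{for all }w\in W.\tag{7}$$

Write $R_j=R(S^j;v)$. The vector $(R_j)$ is feasible in step 4. Comparing it with the chosen $q$, we find for each pair a factor $\lambda_{jk}\in[\psi^2,\psi^{-2}]$ with

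$$|q_j-\lambda_{jk}R_j|\le C\epsilon,\qquad|q_k-\lambda_{jk}R_k|\le C\epsilon.$$

Let $k$ maximize $R_k$, and set $\lambda=\lambda_{kk}$. Then $|\lambda_{jk}-\lambda|R_j\le|\lambda_{jk}-\lambda|R_k\le C\epsilon$. So $|q_j-\lambda R_j|\le C\epsilon$ for every $j$.

By Lemma 4.2, some $w\in W$ is within $C\epsilon$ of $R(\cdot\,;v)$. Applying (7) to $\hat R-\lambda w$ gives

$$\max_{S\in\mathcal A}|\hat R(S)-\lambda R(S;v)|\le C_1D\epsilon,$$

which defines $C_1$. Thus $S^*$ survives every epoch, and every survivor has gap at most $4C_1D\epsilon/\psi^2$.

**Cost of an epoch.** Put $n(\epsilon)=\min\{\mu\epsilon^{-2},\epsilon^{-5/2}\}$. A completed epoch contains a survey and at least one duel, so

$$N/\epsilon^2\le T\quad\text{and}\quad n(\epsilon)\le T.\tag{8}$$

In particular, there are at most $C\ell$ epochs, and $D\le C\ell$ in each. Every active assortment in an epoch of accuracy $\epsilon$ therefore has gap at most $C\ell\epsilon$. This is trivially true in the first epoch as well.

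The survey costs at most $C\ell^2N/\epsilon+\mu$. A switchback duel costs at most $C\ell^2\mu/\epsilon$. A share duel costs at most $C\ell^2\epsilon^{-3/2}+4\mu$, where we charge regret one for each round of its fourth batch. There are $D^2$ duels, so the epoch costs at most

$$C\ell^4\big(N/\epsilon+\epsilon\,n(\epsilon)+\mu\big).\tag{9}$$

By the definition of $n(\epsilon)$, we have $\epsilon\le\sqrt{\mu/n(\epsilon)}$ and $\epsilon\le n(\epsilon)^{-2/5}$. For a completed epoch, (8) then gives

$$N/\epsilon\le\sqrt{NT},\qquad\epsilon\,n(\epsilon)\le\min\{\sqrt{\mu T},T^{3/5}\}.$$

Halving $\epsilon$ multiplies (9) by at most three, so an unfinished epoch obeys the same bound as its predecessor up to a constant. If the first epoch is unfinished, the regret is at most $\min\{T,C\ell^4(N+\mu)\}\le C\ell^4(\sqrt{NT}+\mu)$. Summing over the epochs proves the theorem. $\square$

## D Proof of Theorem 5.2

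**The products.** Fix an integer $1\le L\le\mu$ and put $b=1/(2L)$. Let $r_1=1$ and $r_2=1/3$. For $s\in[1/4,5/12]$, set

$$v_1=\frac s{1-s},\qquad v_2=\frac{bs}{(1-s)(1-bs)},\qquad v_i=0\quad(i>2).$$

Both nonzero attractions are below one, so $v\in\mathcal V$. We identify an assortment with its intersection with $\{1,2\}$. Direct calculation gives:

| $S$ | $p_1(S)/s$ | $p_2(S)/s$ | $R(S)$ |
|---|---|---|---|
| $\{1\}$ | $1$ | $0$ | $s$ |
| $\{1,2\}$ | $1-bs$ | $b$ | $s+bs(\tfrac13-s)$ |
| $\{2\}$ | $0$ | $b/(1-s+bs^2)$ | at most $2s/7$ |

The assortments $\{2\}$ and $\emptyset$ have gap at least $5s/7\ge1/6$.

Let $\phi$ be the fraction of rounds in which $\{1,2\}$ is offered. Use subscripts $\pm$ for $s=1/3\pm\epsilon$, where $\epsilon\le1/12$. Under $+$, the set $\{1,2\}$ has gap at least $b\epsilon/4$. Under $-$, every other set has gap at least $b\epsilon/4$. Hence, whatever the delays are,

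$$\mathrm{Reg}_++\mathrm{Reg}_-\ge\frac{Tb\epsilon}4\big(1-|\mathbb E_+\phi-\mathbb E_-\phi|\big).\tag{10}$$

**The delays.** Fix a continuously differentiable density $g$, supported on $[\log(\psi^{2/3}/3),\log(\psi^{1/3}/3)]$, with $\int (g')^2/g<\infty$. A rescaled squared cosine is such a density. Choose $\epsilon_0\in(0,1/12]$ so that $3s\in[\psi^{1/3},\psi^{-1/3}]$ whenever $|s-1/3|\le\epsilon_0$. We restrict $s$ to this interval.

Divide time into blocks of $L$ rounds, the last possibly shorter. Before play starts, draw for each block an independent number $w$ such that $\log w$ has density $g$. For each round $t$ of the block, set

$$\psi_t=w/s\in[\psi,1].$$

With probability $\psi_t$, the delay ends at the last round of the block. Otherwise $d_t=\mu+1$.

Every realization of the numbers $w$ is an instance of our model. Given $w$, the probabilities of recorded sales are $w$ times the middle columns of the table. Note that $w\le1/3$.

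**The information in one block.** For a finitely supported law $P_s$, write $\mathcal I(s)=\sum_o\dot P_s(o)^2/P_s(o)$ for its Fisher information. A dot denotes the derivative in $s$. The set $E$ in the next lemma is empty in this appendix and will be used in Appendix E.

**Lemma D.1** *Fix the assortments of a block, and let $n_2$ of them equal $\{2\}$. Fix a subset $E$ of its rounds. Let $O$ consist of*

- *the recorded outcome of each round in $E$;*
- *the set of rounds with a recorded sale of product 2;*
- *the number $X$ of recorded sales of product 1 from rounds outside $E$.*

*With $w$ integrated out, the Fisher information of $O$ is at most $C\big(b^2(1+|E|)+bn_2\big)$.*

**Proof.** Let $H$ be the set of rounds outside $E$ that offer product 1. For $t\in H$, let $\chi_t$ indicate that product 2 is also offered. Let $\theta$ be the average of $\chi_t$ over $H$, with $\theta=0$ if $H$ is empty.

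Substitute $w=\exp(\omega+b\theta s)$, and let $Q_{s,\omega}$ be the law of $O$ given $\omega$. Then

$$P_s(o)=\int g(\omega+b\theta s)\,Q_{s,\omega}(o)\,d\omega.$$

Differentiate under the integral, apply the Cauchy–Schwarz inequality, and sum over $o$. This gives

$$\mathcal I(s)\le2b^2\int\frac{(g')^2}g+2\sup_\omega\mathcal I_\omega(s),$$

where $\mathcal I_\omega$ is the information of $Q_{s,\omega}$ and the supremum is over $\omega$ with $g(\omega+b\theta s)>0$.

It remains to bound $\mathcal I_\omega$. For fixed $\omega$, the rounds are independent and $\dot w=b\theta w$. In every round, the probability of no recorded sale is at least $1/2$. The chain rule splits $\mathcal I_\omega$ into four parts.

*(i) Rounds offering $\{2\}$.* The sale probability is $O(b)$ and its logarithmic derivative is $O(1)$. Each such round contributes $O(b)$.

*(ii) Rounds of $E$ offering product 1.* Each nonzero sale probability has logarithmic derivative $O(b)$. Each such round contributes $O(b^2)$.

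*(iii) The set $Z\subseteq H$ of rounds with a recorded sale of product 2.* A round with $\chi_t=1$ belongs to $Z$ with probability $wb$, whose logarithmic derivative is $b\theta$. The total contribution is $O(Lb^3)=O(b^2)$. Also, $|Z|$ is binomial with mean at most $Lwb\le1$, so $\mathbb E|Z|^2\le2$.

*(iv) The count $X$ given $Z$.* Put $H'=H\setminus Z$. We may assume it is nonempty. Then $X=\sum_{t\in H'}Y_t$ for independent Bernoulli variables with means and log-odds

$$q_t=\frac{w(1-\chi_tbs)}{1-\chi_twb}=w+O(b),\qquad\eta_t=\log\frac{w(1-\chi_tbs)}{1-w-\chi_twb(1-s)}.$$

Differentiating, with $\dot w=b\theta w$, gives

$$\dot\eta_t=\frac{b(\theta-\chi_t)}{1-w}+O(b^2).$$

For distinct $t,t'\in H'$, exchanging the values of $Y_t$ and $Y_{t'}$ shows that

$$\mathbb E[Y_t-Y_{t'}\mid X]=(e^{\eta_t-\eta_{t'}}-1)\,\mathbb P(Y_t=0,Y_{t'}=1\mid X)=O(b).$$

Averaging over $t'$ gives $\mathbb E[Y_t\mid X]=X/|H'|+O(b)$. The score of $X$ is the conditional expectation of the score of $(Y_t)$. It therefore equals

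$$\sum_{t\in H'}\dot\eta_t\big(\mathbb E[Y_t\mid X]-q_t\big)=\frac b{1-w}\Big(\frac X{|H'|}-w\Big)\sum_{t\in H'}(\theta-\chi_t)+O(Lb^2).$$

By the choice of $\theta$, we have $\sum_{t\in H}(\theta-\chi_t)=0$. The sum over $H'$ thus has absolute value at most $|Z|$. Since $Lb=1/2$, the score is $O(b(1+|Z|))$, and its second moment is $O(b^2)$.

Adding the four parts proves the lemma. $\square$

**The main term.** Take $L=\min\{\mu,\lfloor T^{1/5}\rfloor\}$. Fix a policy, and let $\mathcal R$ be the supremum, over $|s-1/3|\le\epsilon_0$, of its regret averaged over the numbers $w$. It suffices to show that $\mathcal R\ge c\sqrt{LT}$, so suppose that $\mathcal R\le\sqrt{LT}$. For every such $s$, the expected number of rounds offering $\{2\}$ is at most $6\mathcal R$.

At the end of each block, give the seller the observation $O$ with $E=\emptyset$. This determines the sales log. Condition on the seller's random seed. The assortments of a block are then determined by the observations of earlier blocks, because none of its own sales is logged before it ends.

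The chain rule and Lemma D.1 now bound the information $\bar{\mathcal I}(s)$ of all observations, averaged over the seed:

$$\bar{\mathcal I}(s)\le C\Big(\frac TLb^2+b\mathcal R\Big)\le C\Big(\frac T{L^3}+\sqrt{\frac TL}\Big)\le\frac{CT}{L^3}.$$

The last step uses $L^5\le T$.

For a fixed seed, $\phi\in[0,1]$ is a function of the observations. By the Cauchy–Schwarz inequality, the derivative of its mean in $s$ is at most the square root of their information in absolute value. Integrating in $s$, averaging over the seed and using Jensen's inequality, we get

$$|\mathbb E_+\phi-\mathbb E_-\phi|\le\int_{1/3-\epsilon}^{1/3+\epsilon}\sqrt{\bar{\mathcal I}(s)}\,ds\le C\epsilon\sqrt{T/L^3}.$$

Choose $\epsilon=c_1\sqrt{L^3/T}$, with $c_1\le\epsilon_0$ small enough that the right side is at most $1/2$. Then $\epsilon\le\epsilon_0$, and (10) gives

$$2\mathcal R\ge\frac{Tb\epsilon}8=\frac{c_1}{16}\sqrt{LT}\ge c\min\{\sqrt{\mu T},T^{3/5}\}.$$

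Some $s$ and some realization of the numbers $w$ therefore have regret of this order.

**The term $\mu$.** Use the same products with $b=1/2$ and $\epsilon=1/12$, and let $d_t=\mu$ for all $t$. Nothing is logged during the first $\min\{\mu,T\}$ rounds. Applying (10) to these rounds gives regret at least $c\min\{\mu,T\}$ on one of the two instances.

**The term $\sqrt{NT}$.** Theorem 1 of Chen and Wang [2018] states that, for $K\le N/4$, every policy that observes all choices immediately has regret at least $10^{-3}\min\{\sqrt{NT},T\}$ on some instance. Their instances have $r_i=1$ and $v_i\le3/(2K)$, so they belong to $\mathcal V$ when $K\ge2$. Our feedback with $d_t=0$ is a function of theirs, so the bound applies here.

Taking the worst of the first two constructions proves the first claim of the theorem. Taking the worst of all three proves the second. $\square$

## E Proofs of Theorems 6.1 and 6.2

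**Proof of Theorem 6.1.** Use the products and the probabilities $\psi_t$ of Appendix D, with

$$L=\min\{\lceil\sqrt\mu/2\rceil,\lfloor T^{1/5}\rfloor\}.$$

For each round $t$, draw in advance the time at which a recorded sale would be logged. It is uniform on $t+\{\lceil\mu/2\rceil,\dots,\mu\}$, a set of $M\ge\mu/2$ points. Within a block, these sets share an interval $J$ of at least $M-L+1$ points.

Let $E$ be the set of rounds of the block whose logging time lies outside $J$. Then $\mathbb E|E|\le L(L-1)/M\le2$. Reveal $E$ and the logging times of its rounds in advance, as part of the seed. They are independent of choices and censoring, and their law does not depend on $s$.

Given $E$, the other recorded sales have independent uniform logging times in $J$, whichever rounds they came from. The block's contribution to the log can therefore be simulated from the observation $O$ of Lemma D.1, without knowing $s$. Since $L-1\le\lceil\mu/2\rceil$, none of it is seen before the block ends.

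The argument for the main term in Appendix D now applies, with a larger constant. It gives regret at least $c\sqrt{LT}\ge c'\min\{\mu^{1/4}\sqrt T,T^{3/5}\}$. $\square$

**Proof of Theorem 6.2.** In each case we give a duel that satisfies Lemma 4.3 and uses at most two batches, supported on $\{S,S'\}$, with $\delta=\epsilon$. Appendix C then applies with $n(\epsilon)=\epsilon^{-2}$. By Hoeffding's inequality, each average below is within $2\epsilon$ of its mean with probability at least $1-2e^{-\ell}$.

(a) Run one batch of $S$ and one of $S'$, and output the logged revenue per offering round of each. The means are $\psi_1R(S;v)$ and $\psi_1R(S';v)$.

(b) Run one batch that chooses $S$ or $S'$ by a fair coin. For each side of the coin, output $2/n$ times the revenue logged from the corresponding rounds. The means are $\lambda R(S;v)$ and $\lambda R(S';v)$, where $\lambda$ is the average of $\psi_t$.

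(c) Run one batch of $S$. Let $\lambda$ be its average of $\psi_t$, and let $q$ be the probability that a round is not an immediate rejection. Let $\hat q$ be the fraction of such rounds. Let $\hat m$ be the number of logged outcomes from these rounds and $\hat r$ the logged revenue, both divided by $n$. The three means are $q$, $\lambda q$ and $\lambda R(S;v)$.

Put $\hat\rho=\hat r/\hat m\in[0,1]$, with $0/0=0$. Then

$$\lambda|q\hat\rho-R(S;v)|\le|\lambda q-\hat m|+|\hat r-\lambda R(S;v)|\le C\epsilon.$$

Thus $\hat q\hat\rho$ is within $C\epsilon$ of $R(S;v)$. Doing the same for $S'$ gives (2) with $\kappa=1$. $\square$
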